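# A nondegenerate Pontryagin maximum principle for Caputo fractional optimal control problems with endpoints on the boundary of the state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control of a Caputo system of order $\alpha\in(0,1)$ under a convex endpoint constraint and running inequality state constraints. The control set is a separable metric space, and the velocity sets need not be convex. If a prescribed initial or terminal state lies on the boundary of the running constraint, every admissible process satisfies the maximum principle of Moon (2025). For data with some additional regularity in time, we prove a maximum principle that remains informative in this situation. A prescribed initial state requires an inward pointing velocity. A prescribed terminal state requires only that the control act on the active constraints at first order. Under a positive independence condition, the cost multiplier and the adjoint vector do not vanish together, provided that the trajectory is off the boundary at some time. The constraint measures may have infinite mass near a prescribed endpoint. They are finite near the initial time if at most one constraint is active there, and near the terminal time if some velocity exceeds, in the normal directions, an explicit memory integral of the trajectory. For a free terminal state, the reverse inequality at the contact times, together with the independence condition, gives normality. Examples show that the two endpoint conditions cannot be dropped, that infinite mass can be unavoidable, and that the memory threshold is sharp.

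**Keywords:** fractional optimal control; Pontryagin maximum principle; state constraints; nondegeneracy; normality

**Mathematics Subject Classification:** 26A33, 34A08, 49K15

## 1. Introduction

A Caputo differential equation describes a state whose evolution depends on its whole past. This memory affects the way a trajectory can reach the boundary of a state constraint, and hence the necessary conditions for state-constrained optimal control.

Maximum principles for such systems are known in several settings. Kamocki [3] treated Riemann–Liouville (RL) dynamics. Bergounioux and Bourdin [4] treated Caputo dynamics with endpoint constraints, and Lin and Yong [5] treated singular Volterra equations. Running state constraints were studied for regular Volterra kernels in [6] and for singular kernels in [7]. The closest result is Moon's theorem [1, Theorem 5.1], which covers Caputo systems with both terminal and running state constraints. In [1] and [7], the nontriviality condition is $(\lambda,\xi,\theta)\ne0$, where $\lambda$, $\xi$ and $\theta$ are the multipliers of the cost, the endpoint constraint and the running constraint.

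This condition is too weak when a prescribed endpoint lies on the boundary. An atom of $\theta$ at that endpoint can cancel $\xi$, and every admissible process then satisfies [1, Theorem 5.1] with $\lambda=0$ and adjoint vector $p=0$ (Remark 5.2). The linear-quadratic application in [1, Section 6] is of this type.

For ordinary differential equations, this degeneracy has been studied extensively. We refer to the work of A. Ya. and V. A. Dubovitskii (see [8]), Arutyunov and Aseev [9], Ferreira and Vinter [10], Rampazzo and Vinter [11], and Fusco and Motta [12], and to [13] for normality. We know of no corresponding result for fractional systems.

Our main result, Theorem 5.1, is such a result. In addition to the usual smoothness in the state, it assumes that the dynamics are Hölder continuous in time and that the constraints and their gradients are locally Lipschitz. Its main features are as follows.

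1. **Nondegeneracy.** We obtain $(\lambda,p)\neq0$ under a positive independence condition, if the trajectory is off the boundary at some time. At a prescribed initial state we use the classical inward pointing condition. At a prescribed terminal state we need no pointing condition. For one constraint, it suffices that the normal velocity depend on the control.

2. **Finiteness of the measures.** In general, $\theta$ is only locally finite away from the prescribed endpoints. It is finite near the initial time if at most one constraint is active there. It is finite near the terminal time if some velocity has normal components larger than the memory integrals $M_i(T)$ of Section 4. In the latter case nondegeneracy also holds for trajectories that never leave the boundary.

3. **Normality.** For a free terminal state, and under the independence condition, $\lambda>0$ if at each contact time $\tau>0$ some velocity has normal components smaller than $M_i(\tau)$. For convex time-independent constraints and an interior initial state, mere tangency is therefore enough. This is false for $\alpha=1$.

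The proof combines distributed spike variations in the style of [14, Chapter 4] with the classical argument by Brouwer's theorem and separation. We carry it out in a weighted space. The new step is at the terminal time. A forcing proportional to $(T-t)^{\gamma-\alpha}$ creates a feasibility margin of order $(T-t)^\gamma$. For $\alpha<\gamma<\min\{2\alpha,1\}$, this margin dominates the nonlinear errors once the terminal state is matched exactly. The quantity $M_i$ is a Marchaud derivative [2], and its positivity for convex constraints is an instance of the extremum principle for Caputo derivatives [15].

Section 2 contains preliminaries and Section 3 formulates the problem. Section 4 gives representation results at contact times. The main result is stated in Section 5, illustrated in Section 6, and proved in Section 7. Section 8 concludes. The spike variation is constructed in Appendix A.

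## 2. Preliminaries on fractional calculus

Fix $T>0$, $\alpha\in(0,1)$, and exponents
$$\alpha<\gamma<\gamma'<\min\{2\alpha,1\},\qquad \sigma:=\gamma-\alpha,\qquad \sigma':=\gamma'-\alpha .$$
Thus $0<\sigma<\sigma'<\min\{\alpha,1-\alpha\}$. Gradients are row vectors, $|E|$ is the Lebesgue measure of $E$, and $c,C$ denote positive constants. We often write $h:=T-t$.

Let $k(t):=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$ and $k(t):=0$ for $t\le0$. The left RL integral of order $\alpha$ is
$$Iv(t):=\int_0^Tk(t-s)v(s)\,ds .$$
For bounded $v$, the Caputo equation ${}^CD^\alpha_{0+}X=v$ means $X=X(0)+Iv$. We use the fractional Gronwall inequality [18] in the following form: if $y\geq 0$ is bounded and $y\le c+L\,Iy$, then $y\le cE_\alpha(LT^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function.

**Lemma 2.1.**

(i) *For bounded $v$, $|Iv(t)-Iv(t')|\le C\|v\|_\infty|t-t'|^\alpha$. Also $\|I\mathbb 1_E\|_\infty\le C|E|^\alpha$.*

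(ii) *For $0\le\rho<1-\alpha$,*
$$\int_0^T|k(t-s)-k(T-s)|(T-s)^\rho ds\le Ch^{\alpha+\rho}.$$

(iii) *For $v(s)=(T-s)^\sigma$, we have $Iv(t)-Iv(T)=c_\sigma h^\gamma+O(h)$ as $h\downarrow0$, with $c_\sigma>0$.*

*Proof.* Part (i) follows by direct integration, since $k$ decreases on $(0,\infty)$. The integral in (ii) is at most $\int_0^\infty|k(r-h)-k(r)|r^\rho dr$. This converges because $\rho<1-\alpha$, and it scales like $h^{\alpha+\rho}$.

In (iii), the difference equals $\int_0^T(k(r-h)-k(r))r^\sigma dr$. Extending this integral to $(0,\infty)$ changes it by $O(h)$, which gives the expansion with $c_\sigma=\int_0^\infty(k(r-1)-k(r))r^\sigma dr$. Since $\alpha<1$, we have $\int_0^\infty(k(r-1)-k(r))\,dr=0$. Hence
$$c_\sigma=\int_0^\infty(k(r-1)-k(r))(r^\sigma-1)\,dr>0,$$
as both factors are negative on $(0,1)$ and positive on $(1,\infty)$. ∎

## 3. State-constrained fractional optimal control problem

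A *process* is a pair $(X,u)$ such that $u:[0,T]\to U$ is measurable with bounded range, $X:[0,T]\to\mathbb R^n$ is continuous, and
$${}^CD^\alpha_{0+}X(t)=f(t,X(t),u(t)).$$
It is *admissible* if
$$(X(0),X(T))\in F,\qquad G_i(t,X(t))\le0\quad(t\in[0,T],\ i=1,\dots,q).$$
Let $\beta\ge\alpha$ and $w(t):=(T-t)^{\beta-1}/\Gamma(\beta)$. Problem **(P)** is to minimize
$$J(X,u):=\int_0^Tw(t)\,l(t,X(t),u(t))\,dt+m(X(0),X(T))$$
over admissible processes. An admissible $(\bar X,\bar u)$ is a *local minimizer* if it minimizes $J$ among admissible processes for which $\|X-\bar X\|_\infty+|\{u\ne\bar u\}|$ is sufficiently small.

**Assumption 3.1.**

(i) $U$ is a separable metric space, $F\subset\mathbb R^{2n}$ is closed and convex, and $m$ is continuously differentiable.

(ii) $f$ and $l$ are measurable in $t$, continuous in $(X,u)$, and differentiable in $X$. On each bounded subset of $[0,T]\times\mathbb R^n\times U$, the functions $f,l,\partial_Xf,\partial_Xl$ are bounded, and $\partial_Xf,\partial_Xl$ are uniformly Lipschitz in $X$.

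(iii) $G_i$ and $\partial_XG_i$ are continuous.

**Assumption 3.2.** $G_i$ and $\partial_XG_i$ are locally Lipschitz in $(t,X)$. For each $(X,u)$, the function $f(\cdot,X,u)$ is Hölder continuous of order $\alpha$.

Both assumptions are in force from now on. Assumption 3.2 is not made in [1], and it is not needed to recover the conclusion of [1] (Remark 5.1).

For an admissible process $(\bar X,\bar u)$, a bar denotes evaluation along it. We put
$$A(t):=\partial_X\bar f(t),\qquad g_i(t):=\partial_X\bar G_i(t),\qquad \mathcal A(t):=\{i:\bar G_i(t)=0\},\qquad V(t):=f(t,\bar X(t),U).$$
By Lemma 2.1(i), $\bar X$ and $g_i$ are Hölder continuous of order $\alpha$. Taylor's formula gives, uniformly in $t$ and $\tau$,
$$\bar G_i(t)=g_i(\tau)(\bar X(t)-\bar X(\tau))+O(|t-\tau|^{\gamma'}),\qquad i\in\mathcal A(\tau).\tag{3.1}$$
For a convex combination $d=\sum_jb_jf(\tau,\bar X(\tau),u_j)\in\operatorname{co}V(\tau)$, we write
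$$f^d(t):=\sum_jb_jf(t,\bar X(t),u_j)=d+O(|t-\tau|^\alpha).\tag{3.2}$$

## 4. Representation results at contact times

Optimality is not used in this section. Trajectories are extended to negative times by their initial values. For $x,r>0$, let
$$P(x,r):=\frac{\sin\pi\alpha}{\pi}\,\frac{x^\alpha}{r^\alpha(x+r)},\qquad\text{so that}\qquad\int_0^\infty P(x,r)\,dr=1 .$$
This is the classical overshoot density of a stable subordinator [16]. Formulas closely related to the next one appear in [17, Section 4].

**Lemma 4.1.** *If $\varphi=\varphi(0)+Iv$ with $v$ bounded, and $0<x\le t\leq T$, then*
$$\int_{t-x}^tk(t-s)v(s)\,ds=\varphi(t)-\int_0^\infty P(x,r)\varphi(t-x-r)\,dr .$$

*Proof.* The beta integral
$$\int_0^1\frac{s^{-\alpha}(1-s)^{\alpha-1}}{x+ys}\,ds=\frac{\pi}{\sin\pi\alpha}\,x^{-\alpha}(x+y)^{\alpha-1}$$
gives $\int_0^yP(x,r)k(y-r)\,dr=k(x+y)$ for $y>0$. By Fubini's theorem, the integral on the right of the asserted formula equals $\varphi(0)+\int_0^{t-x}k(t-s)v(s)\,ds$. ∎

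**Definition 4.1.** Let $(\bar X,\bar u)$ be admissible, $0<x\le t\le T$, and $i\in\mathcal A(t)$. Put $\psi_{i,t}(r):=g_i(t)(\bar X(t)-\bar X(t-r))$. The *memory* and the *averaged normal velocity* at $t$ are
$$M_i(t):=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{\psi_{i,t}(r)}{r^{1+\alpha}}\,dr,\qquad S_i(t,x):=\frac{\Gamma(1+\alpha)}{x^\alpha}\int_{t-x}^tk(t-s)\,g_i(t)\bar f(s)\,ds .$$

Although $\bar f$ is only measurable, the normal velocity has a well-defined value at every positive contact time.

**Lemma 4.2.** *Let $\tau\in(0,T]$ and $i\in\mathcal A(\tau)$. The integral defining $M_i(\tau)$ converges absolutely, and the following hold.*

(i) *$\liminf S_i(t,x)\ge M_i(\tau)$ as $x\downarrow0$ and $t\to\tau$ with $i\in\mathcal A(t)$.*

(ii) *$S_i(\tau,x)\to M_i(\tau)$ as $x\downarrow0$.*

(iii) *If $G_i$ is convex and independent of $t$, then $M_i(\tau)\ge-\bar G_i(0)\tau^{-\alpha}/\Gamma(1-\alpha)$.*

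*Proof.* By Lemma 4.1,
$$S_i(t,x)=\frac{\alpha}{\Gamma(1-\alpha)}\int_x^\infty\frac{\psi_{i,t}(r)}{(r-x)^\alpha r}\,dr .$$
If a function $\psi$ satisfies $\int_0^\infty|\psi|r^{-1-\alpha}dr<\infty$ and $\psi(r)=o(r^\alpha)$ as $r\downarrow0$, then
$$\int_x^\infty\frac{\psi(r)}{(r-x)^\alpha r}\,dr\longrightarrow\int_0^\infty\frac{\psi(r)}{r^{1+\alpha}}\,dr\qquad(x\downarrow0).\tag{4.1}$$
Indeed, the part over $(x,2x)$ tends to zero, and dominated convergence applies on $(2x,\infty)$.

By (3.1) and admissibility, $\psi_{i,t}(r)\ge-B(r):=-C\min\{r^{\gamma'},1\}$ whenever $i\in\mathcal A(t)$. Apply (4.1) to $B$ and Fatou's lemma to $\psi_{i,t}+B$. This proves (i), a priori with $M_i(\tau)\in(-\infty,\infty]$. Since $S_i$ is bounded, $M_i(\tau)$ is finite, and its integral converges absolutely.

Suppose that $|\psi_{i,\tau}(r_j)|\ge\varepsilon r_j^\alpha$ along a sequence $r_j\downarrow0$. By Hölder continuity, $|\psi_{i,\tau}|\ge\varepsilon r_j^\alpha/2$ on $[r_j,(1+c)r_j]$, with $c$ independent of $j$. This contradicts absolute convergence. Hence $\psi_{i,\tau}(r)=o(r^\alpha)$, and (4.1) gives (ii).

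For (iii), convexity gives $\psi_{i,\tau}(r)\ge-G_i(\bar X(\tau-r))\ge0$. It remains to integrate over $r\ge\tau$. ∎

## 5. Main result: nondegenerate maximum principle of (P)

Let $(\bar X,\bar u)$ be a local minimizer, let $\bar x:=(\bar X(0),\bar X(T))$, and let $N_F(\bar x)$ be the normal cone to $F$. Choose a set $\mathcal P\subset\{0,T\}$ of times at which $F$ prescribes the state. That is, $F\subset\{\bar X(0)\}\times\mathbb R^n$ if $0\in\mathcal P$, and $F\subset\mathbb R^n\times\{\bar X(T)\}$ if $T\in\mathcal P$. We call the elements of $\mathcal P$ *pinned*, and put
$$\mathbb T:=[0,T]\setminus\mathcal P,\qquad \omega(t):=t^{\alpha\mathbb 1_{\mathcal P}(0)}(T-t)^{\gamma\mathbb 1_{\mathcal P}(T)},\qquad \varpi(t):=(T-t)^{\sigma\mathbb 1_{\mathcal P}(T)} .$$
A *cutoff* is the function $\chi\equiv0$ if $T\notin\mathcal P$. If $T\in\mathcal P$, it is a Lipschitz function $\chi:[0,T]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $T$.

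We use the following conditions.

- **(C$_0$)** If $0\in\mathcal P$, some $d\in\operatorname{co}V(0)$ satisfies $g_i(0)d<0$ for all $i\in\mathcal A(0)$.
- **(C$_T$)** If $T\in\mathcal P$, some $d\in\operatorname{span}(V(T)-V(T))$ satisfies $g_i(T)d<0$ for all $i\in\mathcal A(T)$.
- **(O)** Some $d\in\operatorname{co}V(T)$ satisfies $g_i(T)d>M_i(T)$ for all $i\in\mathcal A(T)$.
- **(Q)** For each $t\in(0,T)$, the vectors $g_i(t)$, $i\in\mathcal A(t)$, are positively linearly independent. Moreover, if $c_i^\tau\ge0$ for $\tau\in\{0,T\}$, with $c_i^\tau=0$ for $\tau\in\mathcal P$, and
$$-\Big(\sum_{i\in\mathcal A(0)}c_i^0g_i(0)^\top,\ \sum_{i\in\mathcal A(T)}c_i^Tg_i(T)^\top\Big)\in N_F(\bar x),$$
then all the coefficients in these sums vanish.

The second part of (Q) is void when both endpoints are pinned. If exactly one constraint is active at $T$, then (C$_T$) says only that $u\mapsto g_i(T)f(T,\bar X(T),u)$ is not constant.

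**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, let $\gamma\in(\alpha,\min\{2\alpha,1\})$, and let $(\bar X,\bar u)$ be a local minimizer of* (P) *that satisfies* (C$_0$) *and* (C$_T$)*. Then there exist $\lambda\ge0$, a vector $\xi=(\xi_1,\xi_2)\in N_F(\bar x)$ with $\xi_1=0$ if $0\in\mathcal P$, nonnegative Radon measures $\theta_1,\dots,\theta_q$ on $\mathbb T$, a measurable $p:(0,T)\to\mathbb R^n$, and a cutoff $\chi$, such that*
$$\sum_i\int_{\mathbb T}\omega\,d\theta_i+\int_0^T\varpi|p|\,dt<\infty\tag{5.1}$$
*and the following conditions hold, where*
$$\zeta:=\xi_2+\lambda\partial_X\bar m^\top,\qquad d\nu:=\big(A^\top p+\lambda w\,\partial_X\bar l^\top\big)dt+\sum_ig_i^\top d\theta_i .$$

(i) *Nontriviality: $(\lambda,\xi,\theta)\ne0$.*

(ii) *Adjoint equation: for a.e. $s$,*
$$p(s)=k(T-s)\zeta+\int_{\mathbb T}\big[k(t-s)-\chi(t)k(T-s)\big]\,d\nu(t).\tag{5.2}$$

(iii) *Transversality: if $0\notin\mathcal P$, then $\xi_1+\lambda\partial_{X_0}\bar m^\top+\zeta+\int_{\mathbb T}(1-\chi)\,d\nu=0$.*

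(iv) *Complementary slackness: $\theta_i$ is concentrated on $\{t:\bar G_i(t)=0\}$.*

(v) *Hamiltonian minimization: for a.e. $t$, the point $\bar u(t)$ minimizes*
$$U\ni u\mapsto\langle p(t),f(t,\bar X(t),u)\rangle+\lambda w(t)\,l(t,\bar X(t),u).$$

*The same multipliers have the following further properties.*

(vi) *Finiteness: if $T\in\mathcal P$ and* (O) *holds, then $\theta$ is finite near $T$ and $p\in L^1$. If $0\in\mathcal P$ and $\mathcal A(0)$ has at most one element, then $\theta$ is finite near $0$.*

(vii) *Nondegeneracy: assume* (Q)*. If $T\in\mathcal P$, assume also that* (O) *holds or that $\mathcal A(t)=\emptyset$ for some $t$. Then*
$$\lambda+|\{t:p(t)\ne0\}|>0 .$$

(viii) *Normality: assume* (Q) *and $F=F_0\times\mathbb R^n$. Suppose that for each $\tau\in(0,T]$ some $d\in\operatorname{co}V(\tau)$ satisfies $g_i(\tau)d<M_i(\tau)$ for all $i\in\mathcal A(\tau)$. Then $\lambda>0$.*

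**Remark 5.1.** Suppose that $\theta$ is finite and $p\in L^1$. The component of $\xi$ at a pinned endpoint is not restricted by $\xi\in N_F(\bar x)$. We may therefore absorb $-\int\chi\,d\nu$ into $\xi_2$, take $\chi=0$, and define $\xi_1$ by (iii) if $0\in\mathcal P$. Applying the right RL integral of order $1-\alpha$ to (5.2) gives
$$I^{1-\alpha}_{T-}[p](t)=\zeta+\nu((t,T])\quad\text{a.e.}$$
Together with (iii), these are the adjoint and transversality conditions of [1]. Thus, under the hypotheses of (vi) and (vii), the conditions of [1] hold with the stronger conclusion $(\lambda,p)\ne0$.

The choice $\mathcal P=\emptyset$ is always allowed. The proof of (i)–(v) then uses only Assumption 3.1 and gives the conclusion of [1, Theorem 5.1] for our class of controls. We take $p$ in $L^1$ rather than in $BV$, because $k(T-\cdot)\zeta$ is unbounded when $\zeta\ne0$.

**Remark 5.2.** Suppose that $F$ prescribes $X(T)$ and that $i\in\mathcal A(T)$. Then
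$$\lambda=0,\qquad p=0,\qquad \theta_i=\delta_T,\qquad \theta_j=0\ (j\neq i),\qquad \xi=(0,-g_i(T)^\top)$$
satisfy (i)–(v) with $\mathcal P=\emptyset$ for every admissible process. The same happens at a prescribed initial state. These are the degenerate multipliers admitted by [1], whose measures come from the Riesz theorem on the closed interval. Part (vii) excludes them.

**Corollary 5.1.** *Let Assumptions 3.1 and 3.2 hold, let the $G_i$ be convex and independent of $t$, and let $F=F_0\times\mathbb R^n$. Let $(\bar X,\bar u)$ be a local minimizer with $\mathcal A(0)=\emptyset$. Suppose that for each $\tau$ some $d\in\operatorname{co}V(\tau)$ satisfies $g_i(\tau)d\le0$ for all $i\in\mathcal A(\tau)$. Then* (ii)–(v) *hold with $\lambda=1$ and finite measures.*

*Proof.* Take $\mathcal P=\emptyset$. For $i\in\mathcal A(\tau)$, convexity gives $g_i(\tau)(\bar X(0)-\bar X(\tau))\le\bar G_i(0)<0$, and this implies (Q). By Lemma 4.2(iii), $M_i(\tau)>0$. Hence (viii) applies. ∎

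We also record the weak form of the adjoint equation. Let $\mathcal V$ be the space of measurable $v:(0,T)\to\mathbb R^n$ with $v/\varpi$ bounded.

**Lemma 5.1.** *Under* (5.1)*, equation* (5.2) *is equivalent to*
$$\int_0^T\langle p,v\rangle dt=\langle\zeta,Iv(T)\rangle+\int_{\mathbb T}\langle Iv-\chi\,Iv(T),d\nu\rangle\qquad(v\in\mathcal V).\tag{5.3}$$
*It implies that, for $\varphi\in C_c^\infty((0,T);\mathbb R^n)$,*
$$\int_0^T\varphi(t)(T-t)^{-1-\alpha}dt=0\quad\Longrightarrow\quad\int_0^T\langle p,{}^CD_{0+}^\alpha\varphi\rangle dt=\int\langle\varphi,d\nu\rangle .\tag{5.4}$$
*In particular, if a component of $p$ vanishes a.e., then on $(0,T)$ the same component of $\nu$ is a constant multiple of $(T-t)^{-1-\alpha}dt$.*

*Proof.* By Lemma 2.1,
$$\int_0^T|k(t-s)-\chi(t)k(T-s)|\varpi(s)\,ds\le C\omega(t),$$
and (5.1) gives $\int\omega\,d|\nu|<\infty$. Hence the integral in (5.2) converges absolutely for a.e. $s$, and Fubini's theorem gives the equivalence.

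The function $v={}^CD^\alpha_{0+}\varphi$ is smooth, $Iv=\varphi$, and
$$v(T)=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^T\varphi(t)(T-t)^{-1-\alpha}dt .$$
If this vanishes, then $v\in\mathcal V$, and (5.3) gives (5.4). The last assertion holds because a linear functional that vanishes on the kernel of another is a multiple of it. ∎

## 6. Examples

### 6.1. Fractional linear-quadratic control

The problem in [1, Section 6] has
$${}^CD^\alpha_{0+}X_1=X_2,\qquad{}^CD^\alpha_{0+}X_2=u\in[-u',u'],\qquad l=u^2/2,\qquad m=0,\qquad G=X_2,$$
with $u'>0$, $X(0)$ prescribed and $X(T)=0$. By Remark 5.2, [1, Theorem 5.1] places no restriction on its admissible processes.

**Proposition 6.1.** *Every local minimizer of this problem satisfies* (i)–(v) *with $\mathcal P=\{0,T\}$ and $(\lambda,p)\ne0$. The measure is finite if $M_1(T)<u'$. If $|\bar u|<u'$ a.e. and $\bar X_2\not\equiv0$, then $\lambda>0$.*

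*Proof.* Conditions (C$_0$), (C$_T$) and (Q) hold, and (O) reads $M_1(T)<u'$. If the constraint is always active, then $M_1(T)=0$, so (O) holds. Hence (vi) and (vii) give the first two claims.

For the last claim, suppose that $\lambda=0$. Then (v) gives $p_2=0$, and (5.2) gives $p_1=\zeta_1k(T-\cdot)$. By Lemma 5.1, $p_1dt+d\theta$ is a multiple of $(T-t)^{-1-\alpha}dt$. On an interval where $\bar X_2<0$, this forces $\zeta_1=0$. Thus $p=0$, a contradiction. ∎

### 6.2. Sharpness

In the following examples $n=q=\beta=1$ and $m=0$. Unless stated otherwise, $T=1$.

**Example 6.1 (infinite mass can be unavoidable).** Let
$${}^CD^\alpha_{0+}X=u+1-t,\qquad U=[-2,0],\qquad X(0)=X(1)=0 .\tag{6.1}$$
Take $G=X-(\frac12-t)_+$ and $l=\phi(t)(1-t)^{-1-\alpha}X$, where $\phi(t)=\min\{1,(3-4t)_+\}$.

Every admissible process has $S_1(1,x)\le x$. By Lemma 4.2(ii), $M_1(1)\le0$, that is,
$$\int_0^1X(t)(1-t)^{-1-\alpha}dt\ge0 .\tag{6.2}$$
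Since $(1-\phi)X\le0$, it follows that $J\ge0$. Hence $\bar X=0$, $\bar u(t)=t-1$ is optimal, and Theorem 5.1(vii) applies with $\mathcal P=\{0,1\}$.

For any multipliers, (v) forces $p=0$, because $\bar u$ is interior to $U$ a.e. Since $\theta$ vanishes on $(0,\frac12)$, Lemma 5.1 gives
$$d\theta=\lambda(1-\phi(t))(1-t)^{-1-\alpha}dt\quad\text{on }(0,1).$$
Thus all multipliers with finite $\theta$ are degenerate, and all nondegenerate ones have $\int(1-t)^\alpha d\theta=\infty$. So $\gamma$ cannot be replaced by $\alpha$ in (5.1). Here $\max V(1)=0=M_1(1)$, so the strict inequality in (O) cannot be replaced by a weak one.

**Example 6.2 (the extra alternative in (vii) is needed).** Keep (6.1), and take $G=X$ and $l=\mathbb 1_{[0,1/2]}(t)u$. By (6.2), $\bar X=0$ is the only admissible trajectory. Conditions (C$_0$), (C$_T$) and (Q) hold with $\mathcal P=\{0,1\}$. Now (v) gives $p=-\lambda\mathbb 1_{[0,1/2]}$, and (5.4) gives, on $(0,1)$,
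$$d\theta=\Big[c_1(1-t)^{-1-\alpha}-\frac{\lambda\,\mathbb 1_{(0,1/2)}(t)}{\Gamma(1-\alpha)}\big(\tfrac12-t\big)^{-\alpha}\Big]dt$$
for some $c_1\in\mathbb R$. Since $\theta\ge0$, we get $(\lambda,p)=0$.

**Example 6.3 ((C$_T$) cannot be dropped).** Let $f=(1-t)^{2-\alpha}u$, $U=[-1,1]$, $X(0)=X(1)=0$, $G=X-(\frac12-t)_+$ and $l=-u$. For an admissible process,
$$0\le\frac{X(1)-X(1-h)}h=\int_0^1\frac{k(r)-k(r-h)}h\,r^{2-\alpha}u(1-r)\,dr\longrightarrow\frac{\alpha-1}{\Gamma(\alpha)}\int_0^1u\,dt$$
as $h\downarrow0$. Here the part over $(0,2h)$ is $O(h)$, and dominated convergence applies to the rest. Thus $J\ge0$, and $\bar u=0$ is optimal. By (v), $p=\lambda(1-t)^{\alpha-2}$, so (5.1) forces $(\lambda,p)=0$.

**Example 6.4 ((C$_0$) cannot be dropped).** Let $f=tu$, $U=[-1,1]$, $X(0)=0$, $G=X$ and $l=-u$, with $X(1)$ free. For an admissible process, $Y(t):=\int_0^tsu(s)\,ds$ is the RL integral of $X$ of order $1-\alpha$, so $Y\le0$. Hence
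$$\int_0^1u\,dt=Y(1)+\int_0^1Y(t)t^{-2}dt\le0,$$
and $\bar u=0$ is optimal. By (v), $p=\lambda/t$, so (5.1) again forces $(\lambda,p)=0$.

**Example 6.5 (normality).** Let $U=[0,1]$, $G=X$ and $l=-\sqrt u$, with free terminal state. If $\bar u=0$, then (v) forces $\lambda=0$.

First take $f=1+u$ and $X(0)=-1/\Gamma(1+\alpha)$. The only admissible control is $\bar u=0$, and $\min V(1)=1=M_1(1)$ at the only contact time. So the strict inequality in (viii) cannot be replaced by a weak one.

Next take the ordinary equation $\dot X=u+2(1-t)_+$ with $T=2$ and $X(0)=-1$. Again only $\bar u=0$ is admissible, and $0\in V(\tau)$ at all contact times. So Corollary 5.1 is false for $\alpha=1$.

## 7. Proof of Theorem 5.1

### 7.1. Variations and notation

A *variation* consists of the following data:

- a vector $a\in\mathbb R^n$, with $a=0$ if $0\in\mathcal P$;
- finitely many points $u_j\in U$, with bounded measurable weights $c_j:[0,T]\to[0,\infty)$;
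- a vector $e_F\in\mathbb R_+(F-\bar x)$ and a number $\kappa\ge0$.

Variations form a convex cone, with weights added pointwise. To each variation we associate
$$v:=\sum_jc_j\big(f(\cdot,\bar X,u_j)-\bar f\big),\qquad \ell:=\sum_jc_j\big(l(\cdot,\bar X,u_j)-\bar l\big).$$

For any $a$ as above and any bounded $v$, let $Z$ solve $Z=a+I(AZ+v)$. If $T\notin\mathcal P$, put $W:=Z$ and $z:=Z(T)$.

If $T\in\mathcal P$, let $R$ solve $R=\chi\,\mathrm{Id}+I(AR)$. For a cutoff supported in $[T-\eta_0,T]$, the matrix $R$ vanishes on $[0,T-\eta_0]$ and $R(T)=\mathrm{Id}+O(\eta_0^\alpha)$. Fix $\chi$ so that $R(T)$ is invertible, and put
$$z:=R(T)^{-1}Z(T),\qquad W:=Z-Rz .$$
Then $W(T)=0$. In both cases, $(W,z)=(W,z)[a,v]$ is the unique solution of
$$W=a+I(AW+v)-\chi z,\qquad z=a+I(AW+v)(T).\tag{7.1}$$

Gronwall's inequality gives $\|W\|_\infty+|z|\le C(|a|+\|Iv\|_\infty)$. If $0\in\mathcal P$, then $W=O(t^\alpha)$, and if $T\in\mathcal P$, then $W=O(h^\alpha)$. Insert these bounds into $I(AW)$, using Lemma 2.1(ii) with $\rho=\sigma'$ at $T$. This gives
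$$\begin{aligned}W(t)&=Iv(t)+O(t^{2\alpha})&&\text{if }0\in\mathcal P,\\ W(t)&=Iv(t)-Iv(T)+O(h^{\gamma'})&&\text{if }T\in\mathcal P,\end{aligned}\tag{7.2}$$
with constants at most $C(|a|+\|v\|_\infty)$. By Lemma 2.1(ii) with $\rho=\sigma$, it follows that
$$|W[0,v]|\le C\|v/\varpi\|_\infty\,\omega\qquad(v\in\mathcal V).\tag{7.3}$$

Let $\mathbb E:=\{0\}\times\mathbb R^n$ if $0\in\mathcal P$, and $\mathbb E:=\mathbb R^{2n}$ otherwise. For a variation, define
$$\hat J:=\int_0^Tw(\partial_X\bar l\,W+\ell)\,dt+\partial_{X_0}\bar m\,a+\partial_X\bar m\,W(T),$$
$$e:=(a,Z(T))-e_F\in\mathbb E,\qquad Y_i:=\frac{g_iW+\kappa\bar G_i}{\omega}\quad\text{on }\mathbb T .$$
Let $\mathcal C\subset\mathbb R\times\mathbb E\times C([0,T];\mathbb R^q)$ consist of all triples $(r,e,y)$ such that some variation produces $e$ and satisfies $\hat J\le r$ and $Y_i\le y_i$ on $\mathbb T$ for all $i$. This set is a convex cone.

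### 7.2. Variational analysis I: consequence of optimality

**Lemma 7.1.** *The origin is not an interior point, relative to $\mathbb E$, of the convex set*
$$\mathbb E_-:=\{e:\ (r,e,y)\in\mathcal C\text{ for some }r<0\text{ and some }y\text{ with }\max_{i,t}y_i(t)<0\}.$$

*Proof.* Suppose otherwise. Choose a simplex $\Sigma\subset\mathbb E_-$ with $0$ in its interior. Choose a corresponding variation for each vertex and interpolate affinely. We obtain a variation for each $e\in\Sigma$, with
$$\hat J\le-c,\qquad g_iW+\kappa\bar G_i\le-c\,\omega .\tag{7.4}$$
All estimates below are uniform in $e$.

*Step 1: perturbed processes.* For small $\delta>0$, let $u=u^{\delta,e}$ be the control from Lemma A.1. Let $X$ be its trajectory from $\bar X(0)+\delta a$, and put $\Delta:=X-\bar X$. To ensure that $X$ exists on $[0,T]$, first multiply $f$ by a smooth compactly supported function of $X$ that equals one on a large ball. The estimate $\Delta=O(\delta)$ below shows that this modification is never seen.

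With $\varepsilon$ as in (A.1),
$$\Delta=\delta a+I\big[f(\cdot,X,u)-f(\cdot,\bar X,u)\big]+\delta Iv+\varepsilon .\tag{7.5}$$
Gronwall's inequality gives $\|\Delta\|_\infty\le C\delta$. The bracket in (7.5) equals
$$A\Delta+O(\delta^2)+O(\delta)\mathbb 1_{\{u\ne\bar u\}} .$$
Since $|\{u\neq\bar u\}|\le C\delta$, Lemma 2.1(i) and Gronwall's inequality give $\|\Delta-\delta Z\|_\infty=o(\delta)$. The same expansion for $l$, together with (A.2) and $w\in L^1$, gives
$$J(X,u)-J(\bar X,\bar u)=\delta\hat J+O(\delta\|Z-W\|_\infty)+o(\delta).\tag{7.6}$$

*Step 2: the endpoint constraint.* The map
$$\Phi_\delta(e):=\delta^{-1}(\Delta(0),\Delta(T))-e_F$$
from $\Sigma$ to $\mathbb E$ is continuous, by Lemma A.1, Lemma 2.1(i) and Gronwall's inequality. Moreover, $\Phi_\delta(e)=e+o(1)$. Brouwer's theorem, applied to $e\mapsto e-\Phi_\delta(e)$ on a small ball about $0$, yields a zero of $\Phi_\delta$. Fix this value of $e$. For small $\delta$,
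$$(X(0),X(T))=\bar x+\delta e_F\in F .$$
If $T\in\mathcal P$, this gives $\Delta(T)=0$, so $Z(T)=o(1)$. In all cases, therefore,
$$\|Z-W\|_\infty=o(1),\qquad\|\Delta-\delta W\|_\infty=o(\delta).\tag{7.7}$$

*Step 3: the running constraint.* Let $T\in\mathcal P$. Subtract from (7.5) its value at $T$. By Lemma 2.1(i) and (A.1), $|\Delta(t)|\le C\delta h^\alpha$. The bracket in (7.5) is therefore $O(\delta h^{\sigma'})$. Lemma 2.1(ii), (A.1) and (7.2) now give
$$|\Delta(t)-\delta W(t)|\le C\delta h^{\gamma'}+\delta^2h^\gamma .$$
If $0\in\mathcal P$, the same argument gives $|\Delta(t)|\le C\delta t^\alpha$ and
$$|\Delta(t)-\delta W(t)|\le C\delta t^{2\alpha}+\delta^2t^\alpha .$$
Use these bounds in arbitrarily small fixed neighborhoods of the pinned endpoints, and (7.7) elsewhere. We obtain
$$\sup_{\mathbb T}\frac{|\Delta-\delta W|+|\Delta|^2}{\omega}=o(\delta).$$
Since $\bar G_i\le0$ and $\delta\kappa\le1$, (7.4) yields, for small $\delta$,
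$$G_i(t,X(t))=\bar G_i+\delta g_iW+o(\delta)\omega\le\delta(\kappa\bar G_i+g_iW)+o(\delta)\omega\le0 .$$
Thus $(X,u)$ is admissible. By (7.4), (7.6) and (7.7), its cost is smaller than $J(\bar X,\bar u)$. This contradicts local minimality. ∎

### 7.3. Variational analysis II: separation

By Lemma 7.1, some nonzero $\xi'\in\mathbb E$ satisfies $\langle\xi',e\rangle\ge0$ on $\mathbb E_-$. Hence $\mathcal C$ is disjoint from the nonempty open convex set
$$\{(r,e,y):r<0,\ \langle\xi',e\rangle<0,\ \max_{i,t}y_i(t)<0\}.$$
The Hahn–Banach and Riesz theorems give $(\lambda,\xi,\mu)\ne0$, with $\xi\in\mathbb E$ and finite measures $\mu_i$ on $[0,T]$, such that
$$\lambda r+\langle\xi,e\rangle+\sum_i\int_{[0,T]}y_i\,d\mu_i\ge0\qquad\text{on }\mathcal C .\tag{7.8}$$
Since $r$ and $y$ may be increased, $\lambda\ge0$ and $\mu_i\ge0$. Define $d\theta_i:=\omega^{-1}d\mu_i$ on $\mathbb T$.

Call a variation *regular* if $\limsup Y_i\le0$ at each pinned endpoint, for every $i$. For such a variation, $Y_i^+$ extends continuously by zero to $\mathcal P$. In (7.8), take $y_i=Y_i^+-\phi_jY_i^-$, where $0\le\phi_j\uparrow1$ are continuous with compact support in $\mathbb T$. Monotone convergence shows that $Y_i$ is $\mu_i$-integrable on $\mathbb T$ and that
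$$\lambda\hat J+\langle\xi,e\rangle+\sum_i\int_{\mathbb T}(g_iW+\kappa\bar G_i)\,d\theta_i\ge0 .\tag{7.9}$$

### 7.4. Proof of (iv) and (i): complementary slackness and nontriviality

If only $\kappa$ is nonzero, (7.9) gives (iv). If only $e_F$ is nonzero, it gives $\xi\in N_F(\bar x)$.

For (i), we construct a variation with $\limsup Y_i<0$ at every pinned endpoint. Take $a=0$ and $e_F=0$.

If $0\in\mathcal P$, take $d$ from (C$_0$) and use its convex coefficients as weights on $(0,T/2)$. Then $v=d-\bar f+O(t^\alpha)$. By (7.2) and (3.1), for $i\in\mathcal A(0)$,
$$g_iW+\bar G_i=\frac{g_i(0)d}{\Gamma(1+\alpha)}\,t^\alpha+O(t^{\gamma'}).\tag{7.10}$$

If $T\in\mathcal P$, write the vector in (C$_T$) as
$$d=\sum_{j=1}^Nb_jf(T,\bar X(T),u_j),\qquad\sum_jb_j=0 .$$
On $(T/2,T)$, use the weights $c_j=b+b_jh^\sigma$, where $b:=T^\sigma\max_j|b_j|$. They are nonnegative. For a constant vector $v_0$, we have
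$$v=v_0-Nb\,\bar f+h^\sigma d+O(h^{\sigma'})\qquad\text{on }[0,T].$$
Since $I\bar f=\bar X-\bar X(0)$, Lemma 2.1(ii), (iii) and (7.2) give
$$W(t)=-Nb(\bar X(t)-\bar X(T))+c_\sigma h^\gamma d+O(h^{\gamma'}).$$
Also $(g_i(t)-g_i(T))W(t)=O(h^{2\alpha})$. By (3.1), for $i\in\mathcal A(T)$,
$$g_iW+Nb\,\bar G_i=c_\sigma\,g_i(T)d\;h^\gamma+O(h^{\gamma'}).\tag{7.11}$$

Take $\kappa=1+Nb$, or $\kappa=1$ if $T\notin\mathcal P$. By (7.10) and (7.11), $\limsup Y_i<0$ at a pinned endpoint where constraint $i$ is active. If it is inactive there, then $Y_i\to-\infty$. Hence each $Y_i$ has a continuous majorant $y_i$ on $[0,T]$ that is negative on $\mathcal P$.

If $(\lambda,\xi,\theta)=0$, then $\mu$ is nonzero and concentrated on $\mathcal P$, and this $y$ contradicts (7.8). This proves (i).

### 7.5. Proof of (ii), (iii) and (v): adjoint equation and duality analysis

If $T\notin\mathcal P$, put $\zeta:=\xi_2+\lambda\partial_X\bar m^\top$. If $T\in\mathcal P$, put $\zeta:=R(T)^\top\xi_2$. In the latter case, the vector called $\xi_2$ in Theorem 5.1 is $\zeta-\lambda\partial_X\bar m^\top$. This renaming preserves both $\xi\in N_F(\bar x)$ and (i).

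By (iv) and (7.9), every regular variation satisfies
$$L(a,v)+\lambda\int_0^Tw\ell\,dt\ge0,\tag{7.12}$$
where
$$L(a,v):=\langle\xi_1+\lambda\partial_{X_0}\bar m^\top,a\rangle+\langle\zeta,z\rangle+\lambda\int_0^Tw\,\partial_X\bar l\,W\,dt+\sum_i\int_{\mathbb T}g_iW\,d\theta_i .$$

By (7.3), $L(0,\cdot)$ is a bounded linear functional on $\mathcal V$. Fix $v_0\in\mathbb R^n$. If $|E|\to0$, then $(W,z)[0,\varpi\mathbb 1_Ev_0]\to0$ uniformly, with $|W|\le C\omega$. By dominated convergence, $E\mapsto L(0,\varpi\mathbb 1_Ev_0)$ is an absolutely continuous finite signed measure. The Radon–Nikodym theorem gives $p$ such that
$$\varpi p\in L^1,\qquad L(0,v)=\int_0^T\langle p,v\rangle dt\qquad(v\in\mathcal V).\tag{7.13}$$
In particular, (5.1) holds.

For bounded $v$, put $z^0:=a+Iv(T)$ and $W^0:=a+Iv-\chi z^0$. Then $AW^0\in\mathcal V$, and uniqueness in (7.1) gives
$$(W,z)[a,v]=(W^0,z^0)+(W,z)[0,AW^0].$$
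Apply (7.13) to $AW^0$. Whenever each $g_iW$ is $\theta_i$-integrable, we obtain
$$\begin{aligned}L(a,v)={}&\langle\xi_1+\lambda\partial_{X_0}\bar m^\top,a\rangle+\langle\zeta,z^0\rangle\\&+\int_0^T(p^\top A+\lambda w\,\partial_X\bar l)W^0dt+\sum_i\int_{\mathbb T}g_iW^0d\theta_i .\end{aligned}\tag{7.14}$$
For $a=0$ and $v\in\mathcal V$, this is (5.3). Lemma 5.1 gives (ii).

If $0\notin\mathcal P$, the variations with zero weights and arbitrary $a$ are regular by (7.2). Hence $L(a,0)=0$ for all $a$. In this case $W^0=(1-\chi)a$ and $z^0=a$, so (7.14) gives (iii).

Finally, take one point $u\in U$ with weight $\mathbb 1_E$, where $E$ has compact closure in $(0,T)$. This variation is regular by (7.2). By (7.12) and (7.13),
$$\int_E\big[\langle p,f(\cdot,\bar X,u)-\bar f\rangle+\lambda w\,(l(\cdot,\bar X,u)-\bar l)\big]dt\ge0 .$$
Thus the integrand is nonnegative a.e. Letting $u$ range over a countable dense set and using continuity in $u$ proves (v).

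### 7.6. Proof of (vi): finiteness at the terminal time

Let $T\in\mathcal P$, and let $d$ be as in (O). Choose $\eta_1\in(0,T)$ so small that $\chi=1$ and $\mathcal A(t)\subset\mathcal A(T)$ for $h\le\eta_1$. By Lemma 4.2(ii), we may also assume that
$$g_i(T)d-S_i(T,\eta)\ge c\qquad(0<\eta\le\eta_1,\ i\in\mathcal A(T)).\tag{7.15}$$
For such $\eta$, consider the variation with $a=0$, $\kappa=1$ and
$$v=\mathbb 1_{(T-\eta,T)}(f^d-\bar f).$$
The constants below do not depend on $\eta$. We have $|Iv(T)|+|W^0|\le C\eta^\alpha$ everywhere, and $|W^0|\le C\min\{\eta,h\}^\alpha$ for $h\le\eta_1$. Fix $i\in\mathcal A(T)$.

*Step 1: the range $\eta\le h\le\eta_1$.* Here $W^0=-Iv(T)$. After decreasing $\eta_1$ if necessary,
$$g_i(t)W^0(t)=-\eta^\alpha\Big[\frac{g_i(T)d-S_i(T,\eta)}{\Gamma(1+\alpha)}+O(\eta_1^\alpha)\Big]\le-c\eta^\alpha .\tag{7.16}$$

*Step 2: the range $0<h<\eta$.* Put $x:=\eta-h$, $\psi:=\psi_{i,T}$ and $\Psi:=g_i(T)\,I[\mathbb 1_{(T-\eta,T)}\bar f]$. Lemma 4.1 gives
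$$\Psi(t)=-\psi(h)+\int_0^\infty P(x,r)\psi(\eta+r)\,dr,$$
$$\Psi(T)=\int_0^\infty P(\eta,r)\psi(\eta+r)\,dr=\frac{\eta^\alpha S_i(T,\eta)}{\Gamma(1+\alpha)} .$$
The kernel satisfies
$$P(x,r)=(x/\eta)^\alpha P(\eta,r)+\frac{h}{\eta+r}P(x,r).$$
Moreover, $\psi(\eta+r)\ge-C(\eta+r)^{\gamma'}$ and $h(\eta+r)^{\gamma'-1}\le h^{\gamma'}$. By (3.1), $-\psi(h)=\bar G_i(t)+O(h^{\gamma'})$. It follows that
$$\Psi(t)\ge\bar G_i(t)+(x/\eta)^\alpha\Psi(T)-Ch^{\gamma'} .$$
By (3.2) and Lemma 2.1(ii), replacing $f^d$ by $d$ changes $W^0(t)$ by $O(h^{\gamma'})$. Replacing $g_i(t)$ by $g_i(T)$ changes $g_i(t)W^0(t)$ by $O(h^{2\alpha})$. Hence, by (7.15),
$$g_i(t)W^0(t)+\bar G_i(t)\le-\frac{\eta^\alpha-x^\alpha}{\Gamma(1+\alpha)}\big(g_i(T)d-S_i(T,\eta)\big)+Ch^{\gamma'}\le Ch^{\gamma'} .\tag{7.17}$$

*Step 3: two inequalities.* By (7.17) and (7.2), the variation is regular. Constraints inactive at $T$ cause no difficulty, and $W=0$ near $0$.

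Let $\Lambda$ be the restriction of $\sum_i\theta_i+|p|\,dt$ to $\{0<h\le\eta_1\}$. Insert (7.16) and (7.17) into (7.12) and (7.14), and use (iv). The terms containing $\zeta$ or $\lambda$ are $O(\eta^\alpha)$, because $\beta\ge\alpha$. So is the contribution of $\{h>\eta_1\}$, where $W^0=-\chi\,Iv(T)$. Dividing by $\eta^\alpha$, we get
$$\sum_i\theta_i(\{\eta\le h\le\eta_1\})\le C+\frac{C}{\eta^\alpha}\int_{h<\eta}h^{\gamma'}d\Lambda+C\int_{h\le\eta_1}\min\Big\{1,\frac h\eta\Big\}^{\alpha}|p|\,dt .\tag{7.18}$$
Next,
$$\int_{\eta/2}^\eta|k(r-h)-k(r)|\,dr\le C\eta^\alpha\min\{1,h/\eta\}.$$
The adjoint equation (5.2) therefore gives
$$\int_{\eta/2<h\le\eta}|p|\,dt\le C\eta^\alpha\Big(1+\int\min\{1,h/\eta\}\,d\Lambda\Big).\tag{7.19}$$

*Step 4: iteration.* Suppose that, for some $\rho\in(0,\gamma]$,
$$\Lambda(\{h\ge\eta\})\le C\eta^{-\rho}\qquad(0<\eta\le\eta_1).\tag{7.20}$$
By (5.1), this holds for $\rho=\gamma$. Since $\rho<\gamma'<1$, summation over dyadic intervals gives
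$$\int\min\{1,h/\eta\}\,d\Lambda\le C\eta^{-\rho},\qquad\int_{h<\eta}h^{\gamma'}d\Lambda\le C\eta^{\gamma'-\rho}.$$
Thus the left side of (7.19) is at most $C\eta^{\alpha-\rho}$. Since $\rho<2\alpha$ and $\sigma'<\alpha$, another dyadic summation gives
$$\int_{h\le\eta_1}\min\{1,h/\eta\}^\alpha|p|\,dt\le C\eta^{-(\rho-\sigma')_+}.$$
Together with (7.18), this proves (7.20) with $(\rho-\sigma')_+$ in place of $\rho$. After finitely many steps the exponent is zero, so $\Lambda$ is finite.

### 7.7. Proof of (vi): finiteness at the initial time

Let $0\in\mathcal P$. The case $\mathcal A(0)=\emptyset$ follows from (iv), so let $\mathcal A(0)=\{i\}$. Choose $\eta_1\in(0,T)$ so small that $\chi=0$ and $\mathcal A(t)\subset\{i\}$ on $[0,\eta_1]$.

For $\eta\le\eta_1/2$ and bounded $v$ supported in $(0,\eta)$, we have $|Iv-\chi\,Iv(T)|\le C\eta\|v\|_\infty\omega$ on $[\eta_1,T]$. Hence (5.3) gives
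$$\int_0^T\langle p,v\rangle dt=\int_{(0,\eta_1)}g_i\,Iv\,d\theta_i+\int_0^{\eta_1}\langle p,A\,Iv\rangle dt+O(\eta\|v\|_\infty).\tag{7.21}$$
Also $|Iv|\le C\|v\|_\infty B_\eta$, where
$$B_\eta(t):=t^\alpha\min\{1,\eta/t\}\le\eta^\alpha\min\{1,(\eta/t)^{\sigma'}\}.\tag{7.22}$$

Take $d$ from (C$_0$), and let
$$E:=\{s\in(0,\eta):g_i(0)(f^d(s)-\bar f(s))<0\},\qquad v:=\mathbb 1_E(f^d-\bar f).$$
Then $g_i(0)Iv\le0$ everywhere. If $\eta_1$ is small, (3.1) and (3.2) give, at contact times $t\le\eta$,
$$g_i(0)Iv(t)\le g_i(0)I(f^d-\bar f)(t)\le-ct^\alpha .$$
By (v), $\int\langle p,v\rangle dt\ge-C\eta$. Let $\Lambda_0$ be the finite measure $t^\alpha d\theta_i+|p|\,dt$ on $(0,\eta_1)$. Since $|g_i(t)-g_i(0)|\le Ct^\alpha$, (7.21) yields
$$\int_{(0,\eta]}t^\alpha d\theta_i\le C\eta+C\int B_\eta\,d\Lambda_0 .\tag{7.23}$$

By (7.22), the right side is $O(\eta^\alpha)$. Dyadic summation then gives $\int_{(0,\eta_1)}B_\eta\,d\theta_i\le C\eta^\alpha$. Applying (7.21) to $v=\mathbb 1_{(0,\eta)}p/|p|$, taken to be zero where $p=0$, gives $\int_0^\eta|p|\,dt\le C\eta^\alpha$.

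Thus $\Lambda_0((0,\eta])\le C\eta^\alpha$, and so $\int t^{-\sigma'}d\Lambda_0<\infty$. By (7.22), the right side of (7.23) is in fact $O(\eta^{\gamma'})$. Hence $\theta_i((\eta/2,\eta])\le C\eta^{\sigma'}$, which is summable over dyadic $\eta$. This completes the proof of (vi).

### 7.8. Proof of (vii): nondegeneracy

Suppose that $\lambda=0$ and $p=0$ a.e. By Lemma 5.1,
$$\sum_ig_i^\top d\theta_i=v_0(T-t)^{-1-\alpha}dt\qquad\text{on }(0,T)$$
for some $v_0\in\mathbb R^n$. If $T\notin\mathcal P$, or if (O) holds, the left side is finite near $T$. If $\mathcal A(t)=\emptyset$ for some $t$, it vanishes on an open interval. In each case $v_0=0$. By (iv) and the first part of (Q), $\theta=0$ on $(0,T)$.

Thus $\nu$ consists of atoms at unpinned endpoints. Conditions (ii) and (iii), together with $\xi_1=0$ when $0\in\mathcal P$, give
$$\xi=-\big(\nu(\{0\}),\nu(\{T\})\big),$$
where $\nu$ is taken to be zero on $\mathcal P$. The second part of (Q) now gives $\theta=0$ and $\xi=0$. This contradicts (i).

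### 7.9. Proof of (viii): normality

Here $T\notin\mathcal P$ and $\xi_2=0$. Suppose that $\lambda=0$. Then
$$L(0,v)=\sum_i\int g_iW\,d\theta_i .$$
If $\theta=0$ on $(0,T]$, then $p=0$ by (7.13), which contradicts (vii). So the support of $\sum_i\theta_i$ has a largest point $\tau>0$.

Take $d$ from the hypothesis at $\tau$. For small $\eta>0$, use the regular variation with $a=0$ and
$$v=\mathbb 1_{(\tau-\eta,\tau)}(f^d-\bar f).$$
Then $W=0$ on $[0,\tau-\eta]$. For $t=\tau-\eta+x$ with $0<x\le\eta$, we have $W(t)=Iv(t)+O(x^{2\alpha})$ and $\mathcal A(t)\subset\mathcal A(\tau)$. If $i\in\mathcal A(t)$ and $\eta$ is small, Lemma 4.2(i) gives
$$g_i(t)W(t)=\frac{x^\alpha}{\Gamma(1+\alpha)}\big[g_i(\tau)d-S_i(t,x)+O(\eta^\alpha)\big]\le-cx^\alpha .$$
Since $\sum_i\theta_i((\tau-\eta,\tau])>0$ and $\theta$ vanishes after $\tau$, we get $L(0,v)<0$. This contradicts (7.12) and completes the proof of Theorem 5.1. ∎

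## 8. Conclusions

Under the stated regularity and endpoint conditions, Theorem 5.1 gives a nondegenerate maximum principle for Caputo systems whose prescribed endpoints lie on the boundary of the state constraint. For the finiteness of the terminal measure and for normality, the normal velocity must be compared with the memory $M_i$ rather than with zero. When (O) fails, a measure of infinite mass may be the only way to obtain a nondegenerate multiplier.

Two cases are not settled here. The first is a boundary endpoint that is only partly prescribed and at which (Q) fails. The second is the finiteness of $\theta$ near a prescribed initial state at which several constraints are active. In that case (vii) still applies, but we prove only that $t^\alpha$ is $\theta$-integrable near $0$.

## Appendix

### A. Technical lemma

**Lemma A.1.** *Let $u_1,\dots,u_N\in U$. Let the bounded nonnegative weights $c_j$ depend affinely on a parameter $e$ in a simplex, and define $v,\ell$ as in Section 7.1. For every small $\delta>0$, there are controls $u=u^{\delta,e}$, with $u(t)\in\{\bar u(t),u_1,\dots,u_N\}$, such that:*

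(a) *$|\{u\ne\bar u\}|\le C\delta$, and $|\{u^{\delta,e'}\ne u^{\delta,e}\}|\to0$ as $e'\to e$;*

(b) *the function $\varepsilon:=I[f(\cdot,\bar X,u)-\bar f-\delta v]$ satisfies*
$$|\varepsilon(t)|\le\delta^2t^\alpha,\qquad|\varepsilon(t)-\varepsilon(T)|\le\delta^2(T-t)^\gamma\qquad(t\in[0,T]);\tag{A.1}$$

(c) *the cost satisfies*
$$\Big|\int_0^Tw\,\big(l(\cdot,\bar X,u)-\bar l-\delta\ell\big)dt\Big|\le\delta^2 .\tag{A.2}$$

*Proof.* Take $\delta$ so small that $\delta\sum_jc_j\le1$ for all $e$. Partition $(0,T)$ into intervals $D_1,D_2,\dots$, each with compact closure in $(0,T)$. Divide each $D_r$ into finitely many equal cells, whose size will be chosen below independently of $e$.

In each cell $D$, place consecutive intervals of lengths $\delta\int_Dc_j\,dt$, $j=1,\dots,N$, starting at its left end. Let $E_j$ be the union of the $j$th intervals over all cells. Put $u=u_j$ on $E_j$, and $u=\bar u$ elsewhere. The measure bound in (a) is immediate. The endpoints of these intervals depend continuously on $e$, so dominated convergence gives the rest of (a).

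The functions $\phi_j:=\mathbb 1_{E_j}-\delta c_j$ satisfy $|\phi_j|\le1$ and have mean zero on every cell. If $\Pi$ denotes averaging over the cells, then
$$\Big|\int_{D_r}\phi_j\varphi\,ds\Big|\le\|\varphi-\Pi\varphi\|_{L^1(D_r)}.\tag{A.3}$$
As the cell size tends to zero, the right side tends to zero uniformly for $\varphi$ in a relatively compact subset of $L^1(D_r)$.

Put $f_j:=f(\cdot,\bar X,u_j)-\bar f$, and consider the functions
$$\frac{k(t-\cdot)}{t^\alpha}f_j\quad(0<t\le T),\qquad\frac{k(t-\cdot)-k(T-\cdot)}{(T-t)^\gamma}f_j\quad(0\le t<T),\qquad w\,\big(l(\cdot,\bar X,u_j)-\bar l\big).$$
The map $t\mapsto k(t-\cdot)$ is continuous into $L^1$. On $D_r$, the first family vanishes for small $t$, and the second is $O((T-t)^{1-\gamma})$ as $t\uparrow T$. Both families therefore extend continuously to $t\in[0,T]$, and so they are relatively compact in $L^1(D_r)$.

Choose the cells in $D_r$ so small that the right side of (A.3) is at most $2^{-r}\delta^2/N$ for all these functions. Since
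$$f(\cdot,\bar X,u)-\bar f-\delta v=\sum_j\phi_jf_j,$$
and likewise for $l$, summing over $r$ and $j$ proves (A.1) and (A.2). ∎
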